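\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Bandwidth--Storage Thresholds for Rate Allocation\\ and Content Placement in Cache Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much extra link capacity and storage a polynomial-time algorithm needs in order to match the optimal utility of joint rate allocation and probabilistic content placement over fixed routes. Suppose that the demand on every link is at most $\Delta$ times its capacity, and that links are sped up by a factor $b\ge 6$. Unless $\mathrm{P}=\mathrm{NP}$, the factor by which caches must be enlarged in the worst case lies between $2\Delta/(b(b+2))$ and $2\Delta/(b-2)^2+4\ln\Delta+5$. For networks with a single cache we find exact thresholds. The factor is $\max\{1,\Delta/(b(b+1))\}$ for all $b\ge4$, and the constant $1-1/e$ in the capacity guarantee of Kamran, Moharrer, Ioannidis, and Yeh can be raised to any value below $3-\sqrt5$, but to none above it.
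\end{abstract}

\section{Introduction}\label{sec:intro}
In the congestion control framework of Kelly et al.~\cite{kelly}, rates are chosen to maximize a concave utility under linear link constraints, and the optimum can be computed efficiently. Kamran et al.~\cite{kamran} extended this framework to networks in which nodes cache content. Their problem, \textsc{UtilityMax}, has the form
\begin{subequations}\label{eq:um}
\begin{align}
\max_{\Y,\bl}\quad & U(\bl)=\textstyle\sum_{n} U_n(\lambda_n)\\
\text{s.t.}\quad & \rho_\ell(\bl,\Y)\le C_\ell \quad\text{for all links }\ell,\\
&\textstyle\sum_i y_{vi}\le c_v\quad\text{for all nodes }v,\label{eq:storage}\\
&0\le\lambda_n\le\bar\lambda_n,\quad 0\le y_{vi}\le1,\label{eq:box}
\end{align}
\end{subequations}
where $\lambda_n$ is the admitted part of the demand $\bar\lambda_n$, and $y_{vi}$ is the probability that node $v$ stores item $i$. The load $\rho_\ell$ multiplies rates by miss probabilities, so the problem is not convex.

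The polynomial-time guarantee in~\cite{kamran} trades link capacity for tractability. Let $\Lambda_\ell$ be the total demand routed over $\ell$. Theorem~2 of~\cite{kamran} says that a convex program reaches the optimal utility of~\eqref{eq:um} if every capacity is raised to
\begin{equation}\label{eq:sigma}
\sigma C_\ell+(1-\sigma)\Lambda_\ell,\qquad \sigma=1-1/e .
\end{equation}
If $\Lambda_\ell\le\Delta C_\ell$ on all links, this is a speedup of at most $1+(\Delta-1)/e$. Kamran et al.\ leave both lower bounds and tighter guarantees open.

The constant $1-1/e$ suggests that the obstacle is the familiar one of covering requests by caches. That obstacle is cheap to remove: if the whole demand can be admitted, a speedup of $2$ and caches $O(\log\Delta)$ times larger suffice (Proposition~\ref{prop:base}). We show that choosing rates together with placements creates a second obstacle, whose cost in storage is exponentially higher. It appears even in a network with one cache, where either decision alone is a convex problem. Our contributions are the following; the lower bounds assume $\mathrm{P}\ne\mathrm{NP}$.
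\begin{enumerate}
\item For arbitrary networks and a link speedup $b\ge6$, the infimum $s^*$ of the storage factors with which the optimum can be matched in polynomial time satisfies
\begin{equation}\label{eq:main}
\frac{2\Delta}{b(b+2)}\le s^*\le\frac{2\Delta}{(b-2)^2}+4\ln\Delta+5 .
\end{equation}
Thus $s^*=(2+o(1))\Delta/b^2$ when $b\to\infty$ and $b^2=o(\Delta/\ln\Delta)$. The lower bound holds for throughput maximization with unit demands.
\item For networks with a single cache, we determine, up to the boundary, which guarantees of the form ``load at most $aC_\ell+\delta\Lambda_\ell$, storage at most $sc_v$'' are achievable in polynomial time, where $s\ge1$ and $\delta>0$.
\item This yields two closed forms for a single cache. First, $s^*=\max\{1,\Delta/(b(b+1))\}$ for every $b\ge4$. Second, with no extra storage, the threshold for $\sigma$ in~\eqref{eq:sigma} is $3-\sqrt5\approx0.764$.
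\end{enumerate}

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:general} and~\ref{sec:single} treat arbitrary networks and single caches, respectively. Section~\ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:rel}
\noindent\textbf{Cache Optimization with Fixed Rates.} Maximizing the caching gain is NP-hard and admits $(1-1/e)$-approximations~\cite{femto,iy}, with extensions to queueing costs~\cite{mahdian}. These problems are relatives of maximum coverage, for which $1-1/e$ is optimal~\cite{feige}. Their difficulty comes from requests that several caches can serve. Our single-cache lower bounds have no such requests.

\noindent\textbf{Caching under Link Capacities.} The closest work is~\cite{kamran}, whose model and type of guarantee we adopt. Joint caching and routing under congestion is studied in~\cite{dehghan,liu,li}. In particular, Li et al.~\cite{li} impose similar non-convex link constraints on fixed demands; their primal-dual method has a guarantee for each primal step and is a heuristic overall. We know of no earlier inapproximability result for \textsc{UtilityMax} with enlarged links and caches, and of no earlier improvement of~\eqref{eq:sigma}.

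\noindent\textbf{Hardness of Approximation.} Comparing an algorithm to an optimum with fewer resources is the method of resource augmentation~\cite{kp}. Bhangale et al.~\cite{bks} show that meeting many objectives at once can be much harder than optimizing one. Our reductions start from the hypergraph coloring theorem of Guruswami and Lee~\cite{gl}.

\noindent\textbf{Relaxation and Rounding.} Our relaxation is of the perspective type used in mixed-integer programming~\cite{fg}. Altering a fractional solution before rounding it is an idea of Goemans and Williamson~\cite{gw}; see~\cite{fss} for a recent use in coverage problems. We also use the cache sampling scheme of~\cite{bg,iy} and McCormick's inequality for a product of two variables~\cite{mccormick}.

\section{System Model}\label{sec:model}
\subsection{Network Model}
\noindent\textbf{Caches and Requests.} We follow~\cite{kamran}. The network is a symmetric directed graph with a catalog $\I$ of equal-size items, each kept permanently at its designated servers. Apart from such copies, node $v$ has $c_v\in\{0,1,2,\dots\}$ slots; we call it a \emph{cache} if $c_v\ge1$. A request $n\in\N$ consists of an item $i$, a demand $\bar\lambda_n>0$, and a given simple path that ends at its first designated server for $i$. Its utility $U_n:\mathbb{R}_+\to\mathbb{R}$ is concave and non-decreasing.

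\noindent\textbf{Link Loads.} Let $v_1,\dots,v_{m_n}$ be the caches that request $n$ visits before its server. Caches draw their contents independently, so the request misses the first $j$ of them with probability
\[
Z_{nj}=\textstyle\prod_{l=1}^{j}(1-y_{v_l i}),\qquad Z_{n0}=1 .
\]
Responses retrace the path, and we identify each hop with the link that carries the response. We write $n\ni\ell$ if $n$ uses $\ell$. The \emph{level} $j(n,\ell)$ is the number of caches that $n$ visits before crossing $\ell$. Then
\[
\rho_\ell(\bl,\Y)=\sum_{n\ni\ell}\lambda_nZ_{n,j(n,\ell)},\qquad \Lambda_\ell=\sum_{n\ni\ell}\bar\lambda_n .
\]
A network has \emph{overload at most} $\Delta\ge1$ if $\Lambda_\ell\le\Delta C_\ell$ for all $\ell$.

\subsection{Problem Formulation}
Let $\OPT$ be the optimal value of~\eqref{eq:um}.

\begin{defn}
An algorithm \emph{achieves} $(a,\delta,s)$ on a class of networks if, on each of them, it returns $(\Y,\bl)$ satisfying~\eqref{eq:box}, $U(\bl)\ge\OPT$, and
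\[
\rho_\ell(\bl,\Y)\le aC_\ell+\delta\Lambda_\ell,\qquad \textstyle\sum_i y_{vi}\le sc_v
\]
for all $\ell$ and $v$.
\end{defn}

Guarantee~\eqref{eq:sigma} is $(\sigma,1-\sigma,1)$, and a \emph{speedup} $b$ with \emph{storage factor} $s$ is $(b,0,s)$. All such parameters in our statements are fixed rational constants, and $s\ge1$.

As in~\cite{kamran}, we treat convex programs as exactly solvable. Ours are linear programs when the utilities are piecewise linear. Otherwise, an additive error in the objective of the program causes the same additive error in $U(\bl)\ge\OPT$. Our lower bounds use linear utilities and have a multiplicative gap, so they are unaffected by this convention.

For comparison, we record what the technique of~\cite{kamran} gives when storage is added.

\begin{prop}\label{prop:base}
Let $0<\delta<1$. On all networks, $(1-\delta,\delta,s)$ is achievable in polynomial time if $s\ge1/(e\delta)$. On networks in which $\bl=\bar{\bl}$ is feasible, $s\ge\ln(1/\delta)$ suffices.
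\end{prop}
\begin{proof}
Replace each term $\lambda_nZ_{nj}$ in~\eqref{eq:um} by its convex lower bound $(\lambda_n-\bar\lambda_nT)^+$, where $T=\sum_{l\le j}y_{v_li}$. Solve the resulting program, fixing $\bl=\bar{\bl}$ in the second case, and cache with probabilities $\min\{1,sy_{vi}\}$. The miss probability becomes at most $e^{-sT}$. Put $x=\lambda_n/\bar\lambda_n$. In both cases $xe^{-sx}\le\delta$. Hence $xe^{-sT}\le(1-\delta)(x-T)^++\delta$ for $T\ge x$. This also holds at $T=0$, and so on $[0,x]$ by convexity. Multiply by $\bar\lambda_n$ and sum over $n\ni\ell$.
\end{proof}

For the joint problem, Proposition~\ref{prop:base} needs storage of order $\Delta/b$ to reach speedup $b$. The next section shows that the right order is $\Delta/b^2$, up to an additive $O(\log\Delta)$.

\section{Trade-offs in Arbitrary Networks}\label{sec:general}
The number of caches on a path enters both bounds through
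\[
\theta_k=\frac{k+1}{2k},\qquad \theta_\infty=\frac12 .
\]

\begin{thm}\label{thm:lower}
Let $k\ge1$ be an integer, and let $b,s\ge1$ satisfy $\theta_ksb\ge1$. If
\[
\Delta>sb\,(\theta_kb+1),
\]
then achieving $(b,0,s)$ on networks with overload at most $\Delta$ is NP-hard. This holds with $k$ caches in total, unit demands, and $U_n(\lambda)=\lambda$.
\end{thm}

\begin{thm}\label{thm:upper}
Let $k\in\{1,2,\dots,\infty\}$ and $b\ge6$. If
\[
s\ge\frac{\Delta}{\theta_k(b-2)^2}+4\min\{k,\ln\Delta\}+5,
\]
then a deterministic polynomial-time algorithm achieves $(b,0,s)$ on all networks with overload at most $\Delta$ and at most $k$ caches on each path.
\end{thm}

Inequality~\eqref{eq:main} follows by taking $k$ large in Theorem~\ref{thm:lower} and $k=\infty$ in Theorem~\ref{thm:upper}.

\subsection{Lower Bound for \textsc{UtilityMax}}\label{sec:lower}
Guruswami and Lee~\cite{gl} prove the following. For all integers $Q,q\ge2$ and every $\eps>0$, given a $Qq$-uniform hypergraph, it is NP-hard to distinguish between two cases: (i) some $q$-coloring gives every hyperedge at least $Q-1$ vertices of each color; (ii) every set containing at least an $\eps$ fraction of the vertices contains a hyperedge. We use this in the following form.

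\begin{lem}\label{lem:gl}
For every integer $q\ge2$ and $\eps\in(0,1)$ there is an $H$ for which the following cases are NP-hard to distinguish, given an $H$-uniform hypergraph on a set $\I$.
\begin{itemize}
\item \textsc{Yes}: $\I$ splits into $q$ classes of equal size such that the union of any $r$ classes contains at most $(r/q+\eps)H$ vertices of each hyperedge.
\item \textsc{No}: every set of at least $\eps|\I|$ vertices contains a hyperedge.
\end{itemize}
We may assume that $q$ divides $|\I|$ and that $|\I|$ exceeds any given constant.
\end{lem}
\begin{proof}
Take $Q=\lceil1/\eps\rceil$ and $H=Qq$. In case (i), any $r$ colors occupy at most $Qq-(q-r)(Q-1)\le(r/q+\eps)H$ vertices of a hyperedge. Take $qM$ disjoint copies of the hypergraph, for a large constant $M$. Shifting the colors cyclically from copy to copy equalizes the classes. Case (ii) is preserved, since a set of density $\eps$ has at least that density in some copy.
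\end{proof}

\noindent\textbf{Building Networks.} In our reductions, demands are $1$, and we list for each request the caches and \emph{bottleneck} links that it meets, in order and without repetition. Any such lists can be realized as follows. A bottleneck is an edge between two new nodes without storage. Each request starts at a private source, passes through a private node between consecutive stops, and ends at a common server for all items. Add reverse edges, and give capacity $1$ to all links other than the bottlenecks. Each of these links carries at most one request, so it never restricts a solution.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\theta=\theta_k$. Choose a rational $b'>b$ with $sb'(\theta b'+1)\le\Delta$, and set
\[
t=\frac1{\theta sb'}<1,\qquad y=\frac tk,\qquad \alpha=sy .
\]
Then $k\alpha=1/(\theta b')$, and
\begin{equation}\label{eq:sum}
\alpha\sum_{j=0}^{k-1}(k-j)y=\alpha\theta kt=\frac t{b'} .
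\end{equation}
Write $y=r/q$ and $\alpha=M_1/M_2$ with positive integers $r,q,M_1,M_2$. Take a hypergraph from Lemma~\ref{lem:gl}, with a small rational $\eps$ fixed below and $\eps|\I|\ge(kM_1+M_2)H$.

\emph{Construction.} The vertices are the items. There are $k$ caches $v_1,\dots,v_k$, each of size $y|\I|$. Each item has one request, which visits all the caches in this order.

Consider every way to choose $kM_1+M_2$ pairwise disjoint hyperedges, and to assign $M_1$ of them to each level $0,\dots,k-1$ and $M_2$ to level $k$. For each such choice, create a bottleneck. The request for an item in one of the chosen hyperedges crosses this bottleneck at the level assigned to that hyperedge. Bottlenecks at the same level of a path are ordered arbitrarily. There are polynomially many bottlenecks. With $N=M_2H$, each has demand $N(1+k\alpha)$, and we give it capacity
\[
C=N(t/b'+k\alpha\eps).
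\]
The overload is at most $(1+k\alpha)b'/t=sb'(\theta b'+1)\le\Delta$.

\emph{The \textsc{Yes} case.} Store $r$ classes in each cache, using different classes for different caches; this is possible since $kr<q$. Admit the requests for stored items in full, and reject all others. The requests still present at level $j$ belong to $(k-j)r$ classes. A hyperedge at level $j<k$ therefore contributes load at most $((k-j)y+\eps)H$, and one at level $k$ contributes none. By~\eqref{eq:sum}, all loads are at most $C$. Thus $\OPT\ge t|\I|$.

\emph{The \textsc{No} case.} Consider any solution with bottleneck loads at most $bC$ and storage at most $sy|\I|=\alpha|\I|$ per cache. Let $\varphi_{ij}=\lambda_iZ_{ij}$ be the flow of request $i$ at level $j$. Let $L_j$ be the $\lceil2\eps|\I|\rceil$-th largest of the numbers $\varphi_{ij}$, $i\in\I$.

Each set $\{i:\varphi_{ij}\ge L_j\}$ retains at least $\eps|\I|$ vertices after any $(kM_1+M_2)H$ vertices are deleted. We can therefore greedily pick pairwise disjoint hyperedges, the required number for each level $j$, inside these sets. The corresponding bottleneck gives
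\begin{equation}\label{eq:quantile}
N\Big(\alpha\sum_{j=0}^{k-1}L_j+L_k\Big)\le bC .
\end{equation}
All but at most $2(k+1)\eps|\I|$ items satisfy $\varphi_{ij}\le L_j$ for every $j$. Admitted traffic is served either by a cache or by the server, so for these items
\[
\lambda_i=\sum_{j=1}^ky_{v_ji}\,\varphi_{i,j-1}+\varphi_{ik}
\le\sum_{j=1}^ky_{v_ji}L_{j-1}+L_k .
\]
The other items have $\lambda_i\le1$. Summing over $i$, and using the storage bound and~\eqref{eq:quantile}, we get
\[
\frac{U(\bl)}{|\I|}\le\frac b{b'}\,t+bk\alpha\eps+2(k+1)\eps .
\]
For small $\eps$, the right side is a constant below $t$. The utility returned by an algorithm that achieves $(b,0,s)$ thus distinguishes the two cases.
\end{proof}

\subsection{A Relaxation with Hit-Dependent Rates}
Our algorithms use a relaxation in which the rate of a request may depend on where it is served. Let position $j\le m_n$ denote the $j$-th cache of request $n$, and position $m_n+1$ its server. The variable $p_{nj}$ represents the probability of being served at position $j$, and $f_{nj}$ the flow served there:
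\begin{subequations}\label{eq:relax}
\begin{align}
\max\quad&\textstyle\sum_n\sum_{j=1}^{m_n+1}p_{nj}\,U_n(f_{nj}/p_{nj})\\
\text{s.t.}\quad&\textstyle\sum_{n\ni\ell}\sum_{j>j(n,\ell)}f_{nj}\le C_\ell,\\
&0\le f_{nj}\le\bar\lambda_np_{nj},\quad\textstyle\sum_jp_{nj}=1,\\
&p_{nj}\le y_{v_ji}\quad(1\le j\le m_n).\label{eq:py}
\end{align}
\end{subequations}
Here $\Y$ has entries in $[0,1]$ and obeys~\eqref{eq:storage}, we require equality in~\eqref{eq:py} for $j=1$, and objective terms with $p_{nj}=0$ are zero.

Each term is the perspective of a concave function, so~\eqref{eq:relax} is a convex program. Its value is at least $\OPT$: a feasible point of~\eqref{eq:um} gives $p_{nj}=y_{v_ji}Z_{n,j-1}$ for $j\le m_n$, $p_{n,m_n+1}=Z_{nm_n}$, and $f_{nj}=\lambda_np_{nj}$.

From now on, $(\Y,p,f)$ is an optimal solution of~\eqref{eq:relax}, and $T_{nj}=\sum_{l\le j}p_{nl}$. The next lemma splits request $n$ into layers $r=1,\dots,m_n+1$. The relaxation admits layer $r$ with probability $T_{nr}$, and the algorithm admits a fraction $x_{nr}$ of it.

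\begin{lem}\label{lem:layers}
One can compute $d_{nr},G_{nr}\ge0$ in polynomial time with the following property. Let $a,\delta\ge0$, let $\Y'$ be a cache allocation with miss probabilities $Z'_{nj}$, and let $x_{nr}\in[0,1]$ satisfy
\begin{gather}
x_{nr}Z'_{nj}\le a(T_{nr}-T_{nj})^++\delta\quad(0\le j\le m_n),\label{eq:local}\\
\textstyle\sum_{n,r}G_{nr}x_{nr}\ge\sum_{n,r}G_{nr}T_{nr}.\label{eq:global}
\end{gather}
Then the rates $\lambda_n=\sum_rd_{nr}x_{nr}$ satisfy $\lambda_n\le\bar\lambda_n$, $U(\bl)\ge\OPT$, and $\rho_\ell(\bl,\Y')\le aC_\ell+\delta\Lambda_\ell$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:layers}.
\end{proof}

\subsection{Rounding Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\Delta\le b$, admit all demand. Otherwise, write $\theta=\theta_k$ and set
\begin{gather*}
a=\frac b2+1\ge4,\qquad \delta=\frac{b-2}{2\Delta}\ge\frac1\Delta,\\
s_0=\lceil4\min\{k,\ln\Delta\}\rceil,\quad
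s_1=\max\Big\{4,\Big\lceil\frac{\Delta}{\theta(b-2)^2}\Big\rceil\Big\}.
\end{gather*}
Then $a+\delta\Delta=b$ and $s_0+s_1\le s$, so it suffices to achieve $(a,\delta,s_0+s_1)$. Since $2\theta\ge1$, we have $\theta a-1\ge\theta(b-2)/2$, and hence
\begin{equation}\label{eq:param}
4s_1(\theta a-1)\,\delta\ge1 .
\end{equation}

\emph{Placement.} Independently at each cache $v$, draw a set $D_v$ of at most $s_1c_v$ items that contains $i$ with probability $\min\{1,s_1y_{vi}\}$. The sampling scheme of~\cite{bg,iy} does this with at most $|\I|+1$ possible sets per cache: lay intervals of these lengths end to end, and select those that meet a random translate of $\mathbb{Z}$. Let $y'_{vi}=1$ for $i\in D_v$, and $y'_{vi}=\min\{1,s_0y_{vi}\}$ otherwise. This uses storage at most $(s_0+s_1)c_v$.

Fix a layer $(n,r)$, drop the index $n$, and put $t=T_r$. We define a fraction $x$ that satisfies~\eqref{eq:local} for every outcome and has $\E x\ge t$. If $t=0$, take $x=0$.

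\emph{Layers with $t>1/4$.} Take $x=1$. If $s_0\ge4\ln\Delta$, then~\eqref{eq:py} and convexity give
\[
Z'_j\le e^{-s_0T_j}\le(1-4T_j)^++e^{-s_0/4}\le(1-4T_j)^++\delta .
\]
Otherwise $s_0\ge4k$. For $j\ge1$, one of the first $j$ caches has $y_{vi}\ge T_j/k$, so $Z'_j\le(1-4T_j)^+$; this is also true for $j=0$. In both cases~\eqref{eq:local} follows from $(1-4T_j)^+\le a(t-T_j)^+$.

\emph{Layers with $0<t\le1/4$.} Here $r\le m_n\le k$. Let $J$ be the first position with $i\in D_{v_J}$, or $\infty$ if there is none. Define
\[
R=\sum_{j\le r}p_j\mathbf 1\{J\le j\},\qquad x=\min\{1,\delta+aR\}.
\]
For $j\ge J$ we have $Z'_j=0$, and for $j<J$ we have $R\le(t-T_j)^+$. Hence~\eqref{eq:local} holds.

Put $\tau=s_1t$. For $j\le r$,
\[
\Pr[J\le j]\ge1-e^{-s_1T_j}\ge\frac{s_1T_j}{1+\tau}.
\]
By Cauchy--Schwarz, $\sum_{j\le r}p_jT_j=\frac12(t^2+\sum_{j\le r}p_j^2)\ge\theta t^2$. Therefore $\E R\ge\theta t\tau/(1+\tau)$.

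If $\delta+at\le1$, then $x=\delta+aR$, and by~\eqref{eq:param},
\[
t-a\,\E R\le\frac{\tau\,(1-(\theta a-1)\tau)}{s_1(1+\tau)}\le\frac1{4s_1(\theta a-1)}\le\delta .
\]
If $\delta+at>1$, then $x\ge R/t$ because $0\le R\le t$, and so
\[
\E x\ge\frac{\theta\tau}{1+\tau}\ge\frac{2t}{1+4t}\ge t .
\]
In both cases $\E x\ge t$.

\emph{Derandomization.} We have shown that~\eqref{eq:global} holds in expectation. Each $x_{nr}$ depends only on $J$, whose distribution is explicit after conditioning on any of the sets $D_v$. Fix these sets one at a time without decreasing the conditional expectation of the left side of~\eqref{eq:global}. The result satisfies~\eqref{eq:local} and~\eqref{eq:global}, so Lemma~\ref{lem:layers} applies.
\end{proof}

\section{Exact Thresholds for a Single Cache}\label{sec:single}
Throughout this section, $0<\delta<1$ and $a+\delta\ge1$. The latter condition is necessary: consider one link, no cache on its path, $C_\ell=\Lambda_\ell$, and a strictly increasing utility. For $y\in[0,1]$, define
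\begin{gather}
u=\min\{1,ay+\delta\},\quad w=\min\{1,a(1-y)+\delta\},\label{eq:uw}\\
\Phi(y)=1-w+\frac{(wy-\delta)^+}{u},\quad S(a,\delta)=\sup_{0<y\le1}\frac{\Phi(y)}y.\nonumber
\end{gather}
Note that $u\ge y$ and $w\ge1-y$. The proofs show that $\Phi(y)$ is the average storage needed for an item that the relaxation caches with probability $y$.

\begin{thm}\label{thm:single}
Let $0<\delta<1$, $a+\delta\ge1$, and $s\ge1$.
\begin{enumerate}
\item[(a)] If $s\ge S(a,\delta)$ and every path has at most one cache, then utility $\OPT$ can be reached in polynomial time with loads at most $aC_\ell+\delta\Lambda_\ell$ and storage at most $sc_v+1$ at each cache.
\item[(b)] If $s\ge S(a,\delta)$, then $((1-\eps)a,\,(1-\eps)\delta+\eps,\,s)$ is achievable in polynomial time on single-cache networks, for every fixed $\eps\in(0,1)$.
\item[(c)] If $s<S(a,\delta)$, then achieving $(a,\delta,s)$ is NP-hard on single-cache networks with unit demands and linear utilities.
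\end{enumerate}
\end{thm}

Evaluating $S$ gives the following two results, proved in Appendix~\ref{app:closed}.

\begin{corollary}\label{cor:sigma}
Let $1/2<\sigma<1$ and $s\ge1$, and put
\[
S_\sigma=\sigma+\frac{(\sqrt{2\sigma}-1)^2}{1-\sigma}.
\]
On single-cache networks, achieving $(\sigma,1-\sigma,s)$ is possible in polynomial time if $s>S_\sigma$, and NP-hard if $s<S_\sigma$. For $s=1$ the threshold is $\sigma=3-\sqrt5$, and hardness holds with $U_n(\lambda)=\lambda$.
\end{corollary}

\begin{corollary}\label{cor:speed}
Let $b\ge4$ and $s\ge1$. On single-cache networks with overload at most $\Delta$, achieving $(b,0,s)$ is possible in polynomial time if $\Delta<sb(b+1)$, and NP-hard if $\Delta>sb(b+1)$.
\end{corollary}

As $\delta\to0$, we have $S_{1-\delta}\sim(3-2\sqrt2)/\delta$. The order $1/\delta$ in Proposition~\ref{prop:base} is therefore optimal unless $\mathrm{P}=\mathrm{NP}$. For example, at $\delta=0.01$ a storage factor of $4.61$ suffices in any network that can admit its whole demand. The joint problem remains NP-hard with one cache and a storage factor of $17.5$.

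\subsection{Two-Point Rounding}
\begin{proof}[Proof of Theorem~\ref{thm:single}(a)]
We apply Lemma~\ref{lem:layers}. Fix a cache $v$ and an item $i$, and let $y=y_{vi}$. Every request for $i$ through $v$ has two layers, with $T_{n1}=y$ and $T_{n2}=1$. We choose a miss probability $z=1-y'_{vi}$ and a common value $x_{n1}=x$ for these requests, and set $x_{n2}=1$. Requests that visit no cache have one layer, with $T_{n1}=1$, and get $x_{n1}=1$. Since $a+\delta\ge1$, condition~\eqref{eq:local} holds whenever
\begin{equation}\label{eq:three}
x\le u,\qquad z\le w,\qquad xz\le\delta .
\end{equation}

If $wy\le\delta$, take $(z,x)=(w,y)$, which uses storage $\Phi(y)$. Otherwise $\delta/w<y\le u$, and both
\[
(z,x)=(w,\delta/w)\quad\text{and}\quad(z,x)=(\delta/u,u)
\]
satisfy~\eqref{eq:three}. Choosing the second point with probability $\pi_i=(wy-\delta)/(uw-\delta)$ gives $\E x=y$ and $\E[1-z]=\Phi(y)$.

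With these probabilities, the requests through $v$ meet their share of~\eqref{eq:global} in expectation, and the expected storage is $\sum_i\Phi(y_{vi})\le sc_v$. Now re-optimize the $\pi_i\in[0,1]$ to maximize the expected contribution to~\eqref{eq:global}, subject to expected storage at most $sc_v$. This is a fractional knapsack problem, so it has an optimum with at most one fractional $\pi_i$. Rounding that one up does not reduce the objective and adds at most $1$ to the storage.
\end{proof}

Part (b) removes the additive slot, and is proved in Appendix~\ref{app:small}.

\subsection{Matching Lower Bound}
The reduction forces the three inequalities in~\eqref{eq:three} on almost every item.

\begin{proof}[Proof of Theorem~\ref{thm:single}(c)]
By continuity, there is a rational $y=r/q\in(0,1)$ with $\Phi(y)>sy$. Let $u,w$ be as in~\eqref{eq:uw}. Since $1-w\le y\le sy$, we must have $wy>\delta$, and $\Phi(y)>sy$ rearranges to
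\begin{equation}\label{eq:witness}
\frac{\delta+u(w-1+sy)}{w}<y .
\end{equation}
Take a hypergraph from Lemma~\ref{lem:gl} with a small rational $\eps$. Let $u'=u+a\eps$, $w'=w+a\eps$, $\delta'=\delta+a\eps$, and $W=u'/w'$.

\emph{Construction.} There is one cache, of size $y|\I|$. Each item $i$ has two requests through it: $A_i$ with utility $\lambda$, and $B_i$ with utility $W\lambda$. Each hyperedge $E$ gives three bottlenecks, all with demand $H$:
\begin{itemize}
\item one of capacity $(y+\eps)H$, crossed by the $A_i$, $i\in E$, before the cache;
\item one of capacity $\eps H$, crossed by the $A_i$, $i\in E$, after the cache;
\item one of capacity $(1-y+\eps)H$, crossed by the $B_i$, $i\in E$, after the cache.
\end{itemize}

\emph{The \textsc{Yes} case.} Store $r$ classes. Admit every $B_i$, and admit $A_i$ exactly when $i$ is stored. This is feasible, so $\OPT\ge(W+y)|\I|$.

\emph{The \textsc{No} case.} Consider a solution within the load and storage bounds of $(a,\delta,s)$. Let $x_i$ and $\beta_i$ be the rates of $A_i$ and $B_i$, and let $z_i$ be the miss probability of $i$. Consider the inequalities
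\[
x_i\le u',\qquad x_iz_i\le\delta',\qquad \beta_iz_i\le w' .
\]
The items that violate any one of them contain no hyperedge, since the corresponding bottleneck would exceed its bound. (If $u=1$ or $w=1$, the respective inequality cannot be violated at all.) So all three hold for all but at most $3\eps|\I|$ items.

For such an item, expanding $(u'-x_i)(w'-\beta_iz_i)\ge0$ gives
\begin{align*}
w'x_i&\le x_i\beta_iz_i+u'(w'-\beta_iz_i)\\
&\le\delta'+u'(w'-z_i+1-\beta_i),
\end{align*}
where we used $\beta_iz_i\ge z_i-(1-\beta_i)$. Equivalently,
\[
x_i+W\beta_i\le W+\frac{\delta'+u'(w'-z_i)}{w'} .
\]
The right side is non-negative for every item, and the left side is at most $1+W$. The average of the $z_i$ is at least $1-sy$. Hence
\[
\frac{U(\bl)}{|\I|}\le W+\frac{\delta'+u'(w'-1+sy)}{w'}+3\eps(1+W).
\]
By~\eqref{eq:witness}, this is a constant below $W+y$ when $\eps$ is small.
\end{proof}

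\section{Conclusion}\label{sec:conc}
We bounded the bandwidth and storage needed to match the optimum of \textsc{UtilityMax} in polynomial time. For arbitrary networks, the two bounds agree in their leading term when $b\to\infty$ and $b^2=o(\Delta/\ln\Delta)$. For a single cache, we obtained exact thresholds. Three questions remain. First, we have not determined the exact speedup threshold for one cache when $b<4$, or for several caches at any fixed $b$. Second, our reductions use the freedom of the model to prescribe long routes that are not shortest paths, and restricted routing may permit better guarantees. Finally, our algorithms are centralized; it would be useful to attain the same thresholds with a distributed protocol.

\appendices

\section{Proof of Lemma~\ref{lem:layers}}\label{app:layers}
Fix a request and drop the index $n$. For positions with $p_j>0$, let $h_j=f_j/p_j\in[0,\bar\lambda]$.

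We first make the $h_j$ non-increasing. Start with each such position as its own group. Whenever a group has a smaller value than the next group, merge the two and give them their $p$-weighted mean. This moves flow to earlier positions, so no sum $\sum_{l>j}f_l$ increases. By concavity, the objective does not decrease. After at most $m$ merges the values are non-increasing. Extend them monotonically to the positions with $p_j=0$, and set $h_{m+2}=0$.

Define $d_r=h_r-h_{r+1}$ and $G_r=U_n(h_r)-U_n(h_{r+1})$. Summation by parts gives
\begin{align}
\textstyle\sum_{l>j}p_lh_l&=\textstyle\sum_rd_r(T_r-T_j)^+,\label{eq:parts1}\\
\textstyle\sum_lp_lU_n(h_l)&=\textstyle U_n(0)+\sum_rG_rT_r.\label{eq:parts2}
\end{align}
Since $\sum_rd_r=h_1\le\bar\lambda$, we have $\lambda\le\bar\lambda$. By~\eqref{eq:local} and~\eqref{eq:parts1},
\[
\lambda Z'_j\le a\textstyle\sum_{l>j}p_lh_l+\delta\bar\lambda .
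\]
Summing over $n\ni\ell$ proves the load bound.

For the utility, let $g_r=\sum_{l>r}d_lx_l\le h_{r+1}$. By concavity,
\begin{align*}
&U_n(g_r+d_rx_r)-U_n(g_r)\\
&\quad\ge U_n(h_{r+1}+d_rx_r)-U_n(h_{r+1})\ge x_rG_r .
\end{align*}
The left sides telescope, so $U_n(\lambda)\ge U_n(0)+\sum_rG_rx_r$. Sum over all requests and apply~\eqref{eq:global} and~\eqref{eq:parts2}. It follows that $U(\bl)$ is at least the value of~\eqref{eq:relax}, which is at least $\OPT$.\qed

\section{Proof of Theorem~\ref{thm:single}(b)}\label{app:small}
Let $c$ be the size of the cache. We first achieve $(a,\delta,(1+\eps)s)$. If $c\ge1/\eps$, part (a) does so.

Suppose that $c<1/\eps$, and let $(\Y^*,\bl^*)$ be optimal for~\eqref{eq:um}. The set $K=\{i:y_i^*>\delta\}$ has fewer than $1/(\eps\delta)$ items. For $i\in K$, round $y_i^*$ up to a multiple of $\eps\delta$ and cap it at $1$, obtaining $\hat y_i\le(1+\eps)y_i^*$. There are polynomially many candidates for $(K,\hat y)$.

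For each candidate, modify~\eqref{eq:um} as follows. Fix $y_i=\hat y_i$ on $K$, require $y_i\le\delta$ outside $K$, and allow storage $(1+\eps)c$. For items outside $K$, replace each load term $\lambda_n(1-y_i)$ by its lower bound $(\lambda_n-\bar\lambda_ny_i)^+$. The resulting program is convex, and $\bl^*$ is feasible for the correct candidate. The best solution over all candidates thus has utility at least $\OPT$.

For $y_i\le\delta$ we have
\[
\lambda_n(1-y_i)\le(1-\delta)(\lambda_n-\bar\lambda_ny_i)^++\delta\bar\lambda_n .
\]
Indeed, this is immediate for $\lambda_n\le\bar\lambda_ny_i$ and for $\lambda_n=\bar\lambda_n$, and both sides are affine in between. Every unmodified load term $L\le\bar\lambda_n$ satisfies $L\le(1-\delta)L+\delta\bar\lambda_n$. So the true loads are at most $(1-\delta)C_\ell+\delta\Lambda_\ell\le aC_\ell+\delta\Lambda_\ell$.

Finally, in both cases, multiply all caching probabilities by $1-\eps$. The storage becomes at most $sc$. Since $1-(1-\eps)y=(1-\eps)(1-y)+\eps$, each load $\rho_\ell$ becomes at most $(1-\eps)\rho_\ell+\eps\Lambda_\ell$.\qed

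\section{Proofs of Corollaries~\ref{cor:sigma} and~\ref{cor:speed}}\label{app:closed}
\begin{proof}[Proof of Corollary~\ref{cor:sigma}]
Let $a=\sigma$ and $\delta=1-\sigma$. Then $u=\sigma y+\delta$, $w=1-\sigma y$, and $wy-\delta=(1-y)(\sigma y-\delta)$. Put
\[
\nu=\frac{(\sqrt{2\sigma}-1)^2}{\delta},\qquad y_0=\frac{\delta}{\sqrt{2\sigma}-\sigma}\in(0,1).
\]
Comparing coefficients shows that
\[
\nu y(\sigma y+\delta)-(1-y)(\sigma y-\delta)=\delta(1-y/y_0)^2 .
\]
Thus $\Phi(y)\le(\sigma+\nu)y$, with equality at $y_0$, and $S(\sigma,1-\sigma)=S_\sigma$.

Hardness follows from Theorem~\ref{thm:single}(c). If $s>S_\sigma$, choose a rational $\sigma'\in(\sigma,1)$ with $S_{\sigma'}\le s$. Then apply Theorem~\ref{thm:single}(b) to $(\sigma',1-\sigma',s)$ with $\eps=1-\sigma/\sigma'$.

The sign of $S_\sigma-1$ is that of $\sqrt{2\sigma}-(2-\sigma)$, which changes at $\sigma=3-\sqrt5$. For larger $\sigma$ and $s=1$, the point $y=1/2$ has $u=w=1-\sigma/2$ and $u(1-u)>\delta$, which is~\eqref{eq:witness}. The reduction with this $y$ has $W=1$.
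\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:speed}]
Hardness is Theorem~\ref{thm:lower} with $k=1$. For the algorithm, set
\[
d=\frac1{2b+1}\le\frac19,\qquad a=\frac{b^2}{2b+1}\ge\frac{16}9,\qquad\delta=\frac ds .
\]
Then $4ad=(1-d)^2$ and $0\le d-\delta\le(s-1)/9$. If $\Delta<sb(b+1)$, then $a+\delta\Delta<b$. By Theorem~\ref{thm:single}(b) with a small $\eps$, it suffices to show that $\Phi(y)\le sy$ for all $y$.

If $wy\le\delta$, then $\Phi(y)=1-w\le y$. Otherwise, the claim is equivalent to
\begin{equation}\label{eq:goal}
y(1-y)-(u-y)(w-1+y)\le\delta+(s-1)yu .
\end{equation}

\emph{Case $w=1$.} Here~\eqref{eq:goal} reads $y-\delta\le syu$, which is clear if $u=1$. If $u=ay+\delta$, it reads $say^2-(1-d)y+d/s\ge0$. This holds because the discriminant is zero.

In the two remaining cases $w<1$, so $y>1-1/a\ge7/16$.

\emph{Case $w<1$, $u=1$.} The left side of~\eqref{eq:goal} equals $(1-y)(1-\delta-a(1-y))$, which is at most
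\[
\frac{(1-\delta)^2}{4a}\le d+\frac{d-\delta}{2a}\le\delta+\frac29(s-1)\le\delta+(s-1)y .
\]

\emph{Case $w<1$, $u<1$.} Now $ay<1$ and $a(1-y)<1$, so $a<2$ and $d=(1-d)^2/(4a)\ge8/81$. Also, $(u-y)(w-1+y)\ge(a-1)^2y(1-y)$. The left side of~\eqref{eq:goal} is therefore at most
\[
\frac{a(2-a)}4\le\frac8{81}\le d\le\delta+\frac{s-1}9 .
\]
Since $yu\ge y^2>1/9$, inequality~\eqref{eq:goal} follows.
\end{proof}

\end{document}
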